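# The Exact Error Probability of Optimal Sparsity Pattern Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract**

A $k$-sparse vector of length $M$, whose non-zero entries are unknown but at least $x_{\min}$ in magnitude, is observed through $N$ Gaussian measurements in noise of variance $\sigma^2$. We determine the smallest worst-case error probability with which any decoder can recover its support. Fix $\rho=x_{\min}^2/\sigma^2$. At linear or sublinear sparsity, once $N-k\ge(2+\varepsilon)\log\binom Mk/\log k$, this probability equals

$$(C(\rho)+o(1))\,\frac{2(M-k)}{\sqrt{\pi\rho(N-k)}}\Big(1+\frac\rho2\Big)^{-(N-k)/2}.$$

The constant $C(\rho)$ is given by a variational formula and equals one above a critical value of $\rho$. This fixes the number of measurements needed for a prescribed error level to within one. For partial recovery in the linear regime, we determine the logarithm of the optimal error probability up to $o(k)$. We also show that the joint-typicality and least squares decoders both have strictly suboptimal error exponents at every $\rho$.

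**Keywords:** *Sparsity Pattern Recovery, Minimax Error Probability, Error Exponent, Information-Theoretic Limits, Compressed Sensing.*

## 1. Introduction

Many problems in signal processing lead to the observation model

$$y=Ax+n,\tag{1}$$

in which $A\in\mathbb R^{N\times M}$ is known, $n$ is noise, and $x$ has only $k$ non-zero entries. Sparsity pattern recovery asks for the set

$$S=\{i: x_i\ne0\}.\tag{2}$$

In the standard version of the problem, $A$ has independent $N(0,1)$ entries and $n\sim N(0,\sigma^2I)$ is independent of $A$. Nothing is known about the non-zero entries except that $|x_i|\ge x_{\min}$.

Information-theoretic studies mostly ask for which $N$ the error probability tends to zero. A designer who must meet a given error level needs the error probability itself. Shaeiri, Karami and Aghagolzadeh [1] stress that any slack in a bound on this probability is paid for in extra measurements. Since the exact value is difficult to obtain, they tighten the bound for one particular decoder. This paper finds the asymptotically exact value for the best of all decoders.

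## 2. Relation to previous works

Necessary and sufficient conditions for exact recovery were obtained by Wainwright [2], Fletcher, Rangan and Goyal [3], and Wang, Wainwright and Ramchandran [4]. Rahnama Rad [5] bounded the pairwise error probability of the least squares decoder by a Chernoff argument. Akçakaya and Tarokh [6] analyzed the joint-typicality (JT) decoder, and [1] refined their chi-square estimates. Sharp sample-size thresholds for several signal models appear in [7, 8], and correlated designs are treated in [9]. Reeves and Gastpar [10] studied the measurement rate needed for partial recovery.

The closest results on the minimax error itself are those of Ndaoud and Tsybakov [11], who consider signals with at most $k$ non-zero entries. Their lower bound on the Hamming risk contains the factor $(1+\rho/4)^{-N/2}$. Their upper bound has a similar form, but it sets aside a multiple of $k\log(eM/k)$ measurements, inflates the noise variance, and contains additive remainders. Exact minimax risks are known in the Gaussian sequence model [12], where the unknown entries do not interfere with one another. For model (1) at linear sparsity, to our knowledge even the optimal exponent was unknown under both error metrics of [1].

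Several of our tools are classical:

- Exponential tilting follows Chernoff [13].
- The square root of a least favorable prior enters a quadratic form, as in Bickel [14].
- The weight $(1+t)^{-2}$ and the cutoff in Lemma 3 are modeled on Hardy's inequality and on the localization of Schrödinger operators [15].
- The proof of Theorem 2 uses Schur's test, the method of types [16], and the entropy characterization of a Perron eigenvalue [17].

Section 3 gives the definitions, Section 4 the results, and Section 5 the proofs. Section 6 compares the exponents numerically, and Section 7 concludes.

## 3. Definitions and assumptions

*Signal class*: $\Theta$ is the set of $x\in\mathbb R^M$ with exactly $k$ non-zero entries, each of magnitude at least $x_{\min}$. The ratio $\rho>0$ is fixed. We normalize $\sigma=1$ and write

$$a=x_{\min}=\sqrt\rho,\qquad m=N-k.$$

Logarithms are natural, and $\phi_s$ is the density of $N(0,sI)$. The positive constants $c$ and $K$ may change from line to line. They never depend on $x$ or on the dimensions.

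*Error metrics*: A decoder knows $k$, $x_{\min}$ and $\sigma$, may be randomized, and maps $(A,y)$ to a $k$-set $\hat S$. With $d(S,T)=|S\setminus T|$, define

$$P^*=\inf_{\hat S}\sup_{x\in\Theta}P_x(\hat S\ne S),\qquad P^*_\theta=\inf_{\hat S}\sup_{x\in\Theta}P_x\big(d(\hat S,S)\ge\theta k\big).\tag{3}$$

The probabilities include the randomness of $A$.

*Regime of sparsity*: For exact recovery we assume, for some fixed $\varepsilon_0>0$, that

$$k\to\infty,\qquad M\ge2k,\qquad m\ge(2+\varepsilon_0)\frac{\log\binom Mk}{\log k}.\tag{4}$$

This asks for at most about twice the number of measurements known to be necessary [4]. It includes the *linear regime* $M=\alpha k$, $N=\beta k$ with fixed $\alpha\ge2$ and $\beta>1$. Since $\binom Mk\ge(M/k)^k$, condition (4) implies

$$k\le m^2\ \text{ eventually},\qquad k^{1-\gamma}\log M=o(m)\ \text{ for every }\gamma>0.\tag{5}$$

*Sub-matrices and projections*: $A_i$ is a column of $A$, and $A_T$ is a sub-matrix with pseudo-inverse $A_T^+$. The projection onto the orthogonal complement of its range is $\Pi_T^\perp$. We put $\hat x_T=A_T^+y$ and $R_T=\|\Pi_T^\perp y\|^2$. Thus $R_T\sim(1+\|x_{S\setminus T}\|^2)\chi_m^2$.

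*Midpoint law*: Let $p_x=\phi_1(y-Ax)$ be the density of $(A,y)$ with respect to the product of the law of $A$ and Lebesgue measure. With $v=x-x'$, completing the square gives

$$\int_{\mathcal E}\sqrt{p_xp_{x'}}=(1+\|v\|^2/4)^{-N/2}\,Q_{x,x'}(\mathcal E).\tag{6}$$

Under the probability law $Q_{x,x'}$, the rows of $A$ are independent $N(0,(I+vv^{\mathsf T}/4)^{-1})$, and $y$ is $A(x+x')/2$ plus independent standard noise.

*The constant for exact recovery*: For $t\in[0,\infty)^L$, let $w(t)$ be the number of zero coordinates. For a finitely supported probability law $\mu$ on $[0,\infty)^L$, put

$$f_\mu(u)=\sum_t\mu(t)(1+w(t))\phi_1(u-t),\qquad \mathcal B(\mu)=\iint\sqrt{f_\mu(u)f_\mu(u')}\,\phi_{2\rho}(u-u')\,du\,du'.\tag{7}$$

Define $C_L=\sup_\mu\mathcal B(\mu)$, with $C_0=1$, and $C(\rho)=\sup_{L\ge0}C_L$.

*The constant for partial recovery*: Let $\nu$ be a unit mass at zero plus Lebesgue measure on $\{|x|\ge1\}$. For $0<\Delta\le1$, the *cells* are $\{0\}$ and the intervals $\pm[1+j\Delta,1+(j+1)\Delta)$, $j\ge0$. A *step law* has a density with respect to $\nu\times\nu$ that, for some $\Delta$, is constant on each product of two cells and vanishes on all but finitely many.

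Let $\mathcal P_\theta$ be the set of step laws of exchangeable pairs $(X,X')$ with $P(X\ne0)=1/\alpha$ and $P(X\ne0,X'=0)\ge2\theta/\alpha$. Writing $h$ for conditional entropy relative to $\nu$, define

$$V_\theta=\sup_{\mathcal P_\theta}\Big\{\alpha\,h(X'|X)-\frac\beta2\log\big(\alpha E(X-X')^2\big)\Big\}.\tag{8}$$

## 4. Main result

### 4.1. Error events

Under the zero-one metric, the dominant error exchanges one entry of magnitude $a$ for one of the $M-k$ zeros, with either sign. After the $k-1$ common columns are projected out, one must decide between $\tilde y=ab+n$ and $\tilde y=ab'+n$. Here $b$ and $b'$ are independent standard normal vectors in $\mathbb R^{m+1}$.

Put $D=a\|b-b'\|$ and $Z=\frac14(\|\tilde y-ab'\|^2-\|\tilde y-ab\|^2)$, which is half the log-likelihood ratio. Given $b$ and $b'$, the law of $Z$ is $N(\pm D^2/4,D^2/4)$ under the two hypotheses, with density

$$\frac{2e^{-D^2/8}}{\sqrt{2\pi}\,D}\;e^{\pm z-2z^2/D^2}.\tag{9}$$

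Since $D^2\sim2\rho\chi^2_{m+1}$, the first factor has mean

$$U(\rho)=\frac{E\chi_{m+1}^{-1}}{\sqrt{\pi\rho}}\Big(1+\frac\rho2\Big)^{-m/2}=\frac{1+o(1)}{\sqrt{\pi\rho m}}\Big(1+\frac\rho2\Big)^{-m/2}.\tag{10}$$

A union bound suggests the error probability $2k(M-k)U(\rho)$, but this is too large by a factor of order $k$. An exchange displaces the estimate of every common entry by about $m^{-1/2}$. If many entries are close to $a$, the wrong hypothesis pushes some of their estimates below $a$, and the decoder can notice this. Formula (7) is the value of the resulting game. In it, $t_l$ stands for $\sqrt m(|x_l|-a)$, and $u,u'$ are the estimates of $t$ under the two hypotheses.

Under the partial metric, the dominant event is that two distant sparse vectors both explain the data. A decoder can serve both by returning a set halfway between their supports, unless these differ in at least $2\theta k$ places. This explains the factor two in the definition of $\mathcal P_\theta$.

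### 4.2. Results

*Theorem 1-* (a) Under (4),

$$P^*=(C(\rho)+o(1))\,\frac{2(M-k)}{\sqrt{\pi\rho(N-k)}}\Big(1+\frac\rho2\Big)^{-(N-k)/2}.\tag{11}$$

(b) The function $C$ is finite, continuous and non-increasing, and $C(\rho)\to\infty$ as $\rho\to0$. There is $\rho_0\in[6,\infty)$ such that $C(\rho)=1$ if and only if $\rho\ge\rho_0$.

The probability $P^*$ is monotone in $N$, and one measurement changes (11) by a constant factor. Let $m_\delta$ be the real value of $N-k$ at which the main term of (11) equals $\delta$. Whenever $m_\delta$ satisfies (4), the least $N$ with $P^*\le\delta$ is therefore $k+\lceil m_\delta+o(1)\rceil$. This is the quantity called $N_e$ in [1], evaluated for the optimal decoder.

*Theorem 2-* In the linear regime, for every fixed $0<\theta<1/2$, the constant $V_\theta$ is finite and

$$\log P_\theta^*=-\frac{N-k}2\log\frac{(N-k)\rho}4+k\Big(V_\theta+\frac\beta2\log\beta-\frac12\log(2\pi e)\Big)+o(k).\tag{12}$$

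The leading term is of order $k\log k$ and depends on neither $\theta$ nor $M$.

The least squares (LS) decoder minimizes $R_T$. The JT decoder calls $T$ typical when $R_T$ lies in a prescribed interval, and succeeds when $S$ is the only typical set.

*Theorem 3-* The worst-case zero-one error probabilities of the LS decoder, and of the JT decoder with any interval, are at least $e^{-mE_{LS}-o(m)}$ and $e^{-mE_{JT}-o(m)}$, respectively, where

$$E_{LS}=\log\frac{1+\sqrt{1+\rho}}2,\qquad E_{JT}=\frac12\max_{0\le s\le1}\big[\log(1+s\rho)-s\log(1+\rho)\big].\tag{13}$$

For every $\rho>0$, both are strictly smaller than the optimal exponent $E^*=\frac12\log(1+\rho/2)$.

## 5. Proofs

### 5.1. Proof of theorem 1

Call a measurable function $\ell(u,u')$ a *score* if $\ell(u',u)=-\ell(u,u')$. Clipping a score to $[-H,H]$ gives a score and increases $e^\ell$ by at most $e^{-H}$. Let $P_t$ and $E_t$ refer to $u=t+z$ and $u'=u+g$, with independent $z\sim N(0,I)$ and $g\sim N(0,2\rho I)$.

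*Lemma 1.* $C_L=\inf_\ell\sup_{t\in[0,\infty)^L}(1+w(t))E_te^\ell$.

*Proof.* Antisymmetry gives

$$\sum_t\mu(t)(1+w(t))E_te^\ell=\frac12\iint\big(f_\mu(u)e^\ell+f_\mu(u')e^{-\ell}\big)\phi_{2\rho}(u-u')\,du\,du'.$$

This is at least $\mathcal B(\mu)$, with equality for $\ell=\frac12\log(f_\mu(u')/f_\mu(u))$. Its minimum over scores bounded by $H$ is therefore at most $C_L+(L+1)e^{-H}$.

Those scores form a weakly compact convex subset of $L^2(P_0)$. On this set the expression is convex and weakly lower semicontinuous in $\ell$, and it is affine in $\mu$. Under these conditions, Fan's minimax theorem [18] allows the minimum and supremum to be interchanged. Let $H\to\infty$. ∎

*Lemma 2.* For scalars $u,u'$, let

$$X(u,u')=\operatorname{sgn}(u'-u)\operatorname{arccot}\frac{u+u'}2,$$

with arccot taking values in $(0,\pi)$. Suppose $u'-u=g$ and $(u+u')/2=t+\kappa g+z$, where $t\ge0$ and $g,z$ are independent centered normal variables. Let $\kappa$ and $\operatorname{Var}g$ range over a compact subset of $(0,\infty)$, and let $\operatorname{Var}z$ be bounded. There are $\lambda,c>0$, depending only on these ranges, such that

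$$Ee^{2\lambda X}\le1-c(1+t)^{-2}.$$

*Proof.* By the symmetry of $g$,

$$EX=-\frac12E\int_{-\kappa|g|}^{\kappa|g|}\frac{ds}{1+(t+z+s)^2}\le-\frac c{(1+t)^2}.$$

Also $|X|\le\pi$. The bound $\operatorname{arccot}s\le1/s$ for $s>0$ and the normal tail bound give $EX^2\le K(1+t)^{-2}$. Use $e^s\le1+s+s^2$ for $|s|\le1$, and take $\lambda$ small. ∎

**Proof of part (b).** Lemma 1 with the score $2\lambda\sum_lX(u_l,u_l')$ gives $C\le\sup_w(1+w)(1-c)^w<\infty$.

By Plancherel's identity, $\mathcal B(\mu)$ is a positive mixture of the functions $\rho\mapsto e^{-\rho\|\xi\|^2}$. Hence $C$ is non-increasing and convex, and so continuous. The point mass at zero gives $C\ge(1+L)(1+\rho/2)^{-L/2}$ for every $L$. Thus $C>1$ for $\rho<6$, and $C\to\infty$ as $\rho\to0$.

It remains to show that $C=1$ for large $\rho$. In one dimension put $\psi=1+9\cdot\mathbf 1_{[-3,3]}$ and

$$\ell_1=\log\frac{\psi(u')}{\psi(u)},\qquad\ell_2=2\lambda X(u/a,u'/a).$$

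For $\rho\ge1$, there are absolute constants $\lambda,c,K$ with

$$E_te^{\ell_1}\le E_t\frac1{\psi(u)}+\frac K{a(1+t/a)^2},\qquad E_te^{\ell_2}\le1-\frac c{(1+t/a)^2}.$$

Moreover $1/\psi\le1$ and $E_0[1/\psi(u)]<1/9$. For large $\rho$, convexity shows that $\ell=\frac34\ell_1+\frac14\ell_2$ satisfies $E_te^\ell\le1$ for all $t\geq 0$, and $E_0e^\ell\le1/2$. Summing this score over the coordinates gives $C_L\le\max_{w=0,1,\dots}(1+w)2^{-w}=1$. ∎

The decoder needs a score that works in every dimension and tolerates small errors in the model.

*Lemma 3.* For every $\varepsilon>0$ there is $\eta>0$ such that every dimension has a randomized score $\ell$ with the following property. Suppose $t_l\ge0$ for all $l$, and the pairs $(u_l-t_l,u_l'-u_l)$ are i.i.d. centered normal with covariance within $\eta$ of $\operatorname{diag}(1,2\rho)$. Then

$$(1+w_\eta)Ee^\ell\le C(\rho)+4\varepsilon,\qquad w_\eta=\#\{l:t_l\le\eta\}.$$

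*Proof.* Put $Y=\lambda\sum_lX(u_l,u_l')$ and $\Lambda=\sum_l(1+t_l)^{-2}$. For small $\eta$ we have $w_\eta\le4\Lambda$, and Lemma 2 gives $Ee^{2Y}\le e^{-c\Lambda}$.

We take $\ell=Y$ when $|Y|>b$. Otherwise we take $\ell=\ell_0$, a score bounded by $H$ that is constructed below. First,

$$E\big[e^Y;|Y|>b\big]\le e^{-b}Ee^{2Y}+e^{-b/2}Ee^{Y/2}\le2e^{-b/2-c\Lambda/4}.$$

Choose $b$ so that $1+4\Lambda$ times this bound is at most $\varepsilon$ for all $\Lambda$.

Next, $P(|Y|\le b)\le e^{2b-c\Lambda}$. Choose $\Lambda_0$ so large that, with $e^H=(1+4\Lambda_0)/\varepsilon$,

$$(1+4\Lambda)e^{H+2b-c\Lambda}\le\varepsilon\qquad\text{for all }\Lambda\ge\Lambda_0.$$

It now suffices to construct $\ell_0$ with $(1+w_\eta)Ee^{\ell_0}\le C+3\varepsilon$ whenever $\Lambda\le\Lambda_0$.

For $R>2$ put

$$\vartheta(s)=\frac\pi2\min\Big\{1,\frac{\log(1+s_+)}{\log R}\Big\}.$$

Keep each index $l$ independently with probability $\cos^2\vartheta(\bar u_l)$, where $\bar u_l=(u_l+u_l')/2$. If $L$ indices are kept, apply to their pairs a score that attains $C_L+\varepsilon$ in Lemma 1, and clip it to $[-H,H]$. This defines $\ell_0$. It is antisymmetric because the selection rule is symmetric.

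Compare this procedure with an ideal experiment. Let $t_l^\circ=t_l\mathbf 1\{t_l>\eta\}$. In the ideal experiment, the pair at $l$ has law $P_{t_l^\circ}$ and is kept with probability $\cos^2\vartheta(t_l^\circ)$, independently of its value. All $w_\eta$ zero coordinates of $t^\circ$ are kept. Conditioning on the kept set gives

$$(1+w_\eta)E^{\rm ideal}e^{\ell_0}\le C+\varepsilon+(1+4\Lambda_0)e^{-H}=C+2\varepsilon.$$

In both experiments each index independently outputs its pair or a blank. Changing the keeping probability at $l$ costs, in squared Hellinger distance, at most

$$E\big(\vartheta(\bar u_l)-\vartheta(t_l^\circ)\big)^2\le\frac K{(1+t_l)^2\log^2R}.$$

Then changing the law of the pair costs at most $K\eta^2$ if $1+t_l<R$, and nothing otherwise. At most $R^2\Lambda_0$ indices satisfy $1+t_l<R$. The total squared Hellinger distance is therefore at most $K\Lambda_0(\log^{-2}R+R^2\eta^2)$.

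Choose $R$ large and then $\eta$ small, so that the total variation distance is at most $\varepsilon e^{-H}/(1+4\Lambda_0)$. This gives the required bound. ∎

**Achievability in part (a).** For each pair of $k$-sets we define a test in which at most one of them wins. The decoder returns the set that wins all its tests, or an arbitrary set if there is none.

Call a probability *negligible* if it is at most $e^{-cm}(1+\rho/2)^{-m/2}$. A union of $e^{o(m)}$ such events remains negligible. Below, $S$ is the true support, $T$ is a competitor, and $q=d(S,T)$.

*Step 1: $q\ge q_0$.* The set with the smaller residual wins. Choose $b$ so that $P(R_S>bm)\le(1+\rho)^{-m/2}$. The chi-square lower tail gives

$$P(R_T\le bm)\le\big(eb/(q\rho)\big)^{m/2}.$$

Fix $q_0\ge2$ with $eb/(q_0\rho)\le1/(1+\rho)$, and fix $\gamma>0$ with $(1-\gamma)/2>1/(2+\varepsilon_0)$. By (5), only $e^{o(m)}$ sets have $q\le k^{1-\gamma}$. By (4), the other sets together contribute at most

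$$\binom MkK^mk^{-(1-\gamma)m/2}\le k^{-cm}.$$

So the probability that $S$ fails to win one of these tests is negligible.

*Step 2: $2\le q<q_0$.* Put $I=S\cap T$, $\tilde y=\Pi_I^\perp y$ and $B=\Pi_I^\perp A_{S\triangle T}$, with columns $b_l$. This is an instance of (1) with $m+q$ rows and signal $\tilde x=x_{S\triangle T}$. Let

$$G_S=\min_{|\xi_l|\ge a}\Big\|\tilde y-\sum_{l\in S\setminus I}\xi_lb_l\Big\|^2,$$

and define $G_T$ likewise. The set with the smaller value wins.

The next estimate also applies to $q=1$. Call $x'\in\mathbb R^{2q}$ *competitive* if

$$\|\tilde y-Bx'\|^2\le\|\tilde y-B\tilde x\|^2+12\log m.$$

For any set $\mathcal V$ within bounded distance of $\tilde x$, and any event $\mathcal E$,

$$P(\mathcal E,\ \text{some }x'\in\mathcal V\text{ is competitive})\le m^K\sup_{x'\in\mathcal V}\frac{Q_{\tilde x,x'}(\mathcal E)}{(1+\|x'-\tilde x\|^2/4)^{m/2}}+e^{-cm^2}.\tag{14}$$

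Indeed, $B$ and the noise have norms at most $m$ outside an event of probability $e^{-cm^2}$. We can then replace $\mathcal V$ by an $m^{-2}$-net of polynomial size, at the cost of changing $12$ to $13$. For a net point, the event implies $p_{\tilde x}\le m^{13/4}\sqrt{p_{\tilde x}p_{x'}}$, and (6) applies.

The competitive vectors form a convex set containing $\tilde x$. Taking $\mathcal V$ to be a sphere shows that, for every fixed $\delta>0$,

$$P\big(\text{some competitive }x'\text{ has }\|x'-\tilde x\|^2\ge2\rho+\delta\big)\ \text{ is negligible}.\tag{15}$$

If $G_T\le G_S$, the minimizer defining $G_T$ is competitive and has squared distance at least $2q\rho\ge4\rho$ from $\tilde x$. This disposes of $2\le q<q_0$.

*Step 3: the test for $q=1$.* Write $S=I\cup\{i\}$ and $T=I\cup\{j\}$. For $l=i,j$, let $\hat\xi_l=\langle\tilde y,b_l\rangle/\|b_l\|^2$ and $s_l=\operatorname{sgn}\hat\xi_l$. Define, coordinate by coordinate,

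$$u=\sqrt m\big(|A_I^+(y-as_iA_i)|-a\big),\qquad u'=\sqrt m\big(|A_I^+(y-as_jA_j)|-a\big).$$

Let $\ell$ be the score of Lemma 3, clipped to $[-3\log m,3\log m]$. The set $S$ wins if $G_T-G_S>4\ell(u,u')$. By antisymmetry, $S$ and $T$ cannot both win.

The test is invariant under changes of column signs, so assume $x\ge0$ and write $x_i=a+\tau$. If $S$ does not win, the minimizer $x'=(0,\xi)$ defining $G_T$ is competitive. Fix a small $\tau_0\in(0,2/a)$. By (15), we may assume $\tau\le\tau_0$ and $|\xi|\le a+\tau_0$.

Let $\mathcal E$ be the complement of $\{0<\hat\xi_i<a,\ |\hat\xi_j|<a\}$. Suppose first that $\tau=0$ and $\xi=\pm a$. Under the midpoint law, the population regression coefficients corresponding to $\hat\xi_i$ and $\hat\xi_j$ are

$$a\,\frac{2+\rho}{4+\rho}\qquad\text{and}\qquad\pm a\,\frac{2+\rho}{4+\rho}.$$

By continuity and Bernstein's inequality, $Q_{\tilde x,x'}(\mathcal E)\le e^{-cm}$ throughout the remaining range if $\tau_0$ is small. By (14), failures on $\mathcal E$ are negligible.

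Outside $\mathcal E$ we have $s_i=1$, $G_S=\|\tilde y-ab_i\|^2$ and $G_T=\|\tilde y-as_jb_j\|^2$. The two values of $s_j$ are symmetric. The remaining failure probability is therefore at most $2P(Z\le\ell)$, where

$$Z=\tfrac14\big(\|\tilde y-ab_j\|^2-\|\tilde y-ab_i\|^2\big)$$

and $\ell$ is now computed with $s_i=s_j=1$. This $\ell$ uses only components in the range of $A_I$, so it is independent of $Z$.

Given $D=a\|b_i-b_j\|$, the variable $Z$ is normal with mean $(1+\tau/a)D^2/4$ and variance $(1+\tau^2/2)D^2/4$. Put

$$\kappa=\frac{1+\tau/a}{1+\tau^2/2}\ge1,\qquad\omega=\kappa(1+\tau/a).$$

Then $\kappa Z$ has the density (9), with the plus sign and with $\omega D^2$ in place of $D^2$. Since $|\ell|\le3\log m$, for large $m$ we obtain

$$P(Z\le\ell)\le U(\omega\rho)\,Ee^{\kappa\ell}\le U(\rho)\,e^{-cm\tau}Ee^\ell.\tag{16}$$

*Step 4: summation.* Put $t_l=\sqrt m(x_l-a)$ for $l\in S$, and let $w^*$ count the indices with $t_l\le\eta$. The indices $i$ with $t_i>\eta$ contribute at most $km^3e^{-c\eta\sqrt m}U(\rho)=o(U(\rho))$ to the sum of (16).

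Let $t_i\le\eta$. If the absolute values are omitted, then

$$(u-t_I,\ u'-u)=\sqrt m\,A_I^+\big(n+\tau A_i,\ a(A_i-A_j)\big).\tag{17}$$

For an independent standard normal $N\times2$ matrix $\Xi$, the matrix $A_I^+\Xi$ has the law of $\Xi'W^{-1/2}$. Here $\Xi'$ is standard normal of size $(k-1)\times2$, and $W$ is an independent $2\times2$ Wishart matrix with $m+3$ degrees of freedom. Indeed, both matrices have density proportional to $\det(I+X^{\mathsf T}X)^{-(N+2)/2}$ [19].

Thus the rows of (17) are conditionally i.i.d. normal. Outside an event of probability $e^{-cm}$, their covariance is within $\eta$ of $\operatorname{diag}(1,2\rho)$ and the absolute values have no effect. Lemma 3, with $1+w_\eta=w^*$, gives

$$Ee^\ell\le\frac{C+4\varepsilon}{w^*}+2m^{-3}.$$

Summing over $i$ and $j$ yields $P^*\le2(M-k)U(\rho)(C+4\varepsilon+o(1))$.

**Converse in part (a).** Fix $L$ and $\mu$. The functional $\mathcal B$ is concave and invariant under permutations of coordinates, so we may take $\mu$ permutation invariant.

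*Step 1: the prior.* On a fixed set $I_0$ of $k-L-1$ positions, draw the entries uniformly from $[a,a+R]$, and let $R\to\infty$ with the dimensions fixed. Then $A_{I_0}^+y$ becomes independent, in total variation, of $A$, $\Pi_{I_0}^\perp y$ and the other entries. We are left with model (1) with $N'=m+L+1$ rows, $M-k+L+1$ columns, and sparsity $L+1$.

In this model draw a signed support $v$ uniformly from the set $\mathcal V$ of vectors with $L+1$ entries $\pm1$ and all other entries zero. Draw $t\sim\mu$, and assign the magnitudes

$$a,\quad a+t_1/\sqrt m,\quad\dots,\quad a+t_L/\sqrt m$$

to the support in uniformly random order.

Call $v,v'$ adjacent if they agree on $L$ common non-zero positions $I$ and their remaining non-zero positions $i,j$ differ. Each $v$ has $2(L+1)(M-k)$ neighbors.

Given $v$, the probability that $|x_i|=a$ and $|x_I|=a+t/\sqrt m$ equals $\mu(t)(1+w(t))/(L+1)$. Denote that signal by $x(v,t)$. The joint density of $v$ and the data is at least $F/(|\mathcal V|(L+1))$, where

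$$F=\sum_t\mu(t)(1+w(t))\,p_{x(v,t)}.$$

Define $F'$ in the same way from $v'$ and $j$.

*Step 2: disjoint error regions.* Let

$$\Omega=\big\{\|A^{\mathsf T}y/N'-a(v+v')/2\|_\infty<a/4\big\}.$$

The midpoint determines the unordered pair $\{v,v'\}$, so these regions are disjoint for distinct pairs. At every data point, a decoder is wrong for at least one of $v,v'$. Summing over the $|\mathcal V|(L+1)(M-k)$ pairs gives

$$P^*\ge(M-k)\int_\Omega\min(F,F').\tag{18}$$

Let $x=x(v,t)$ and $x'=x(v',t')$. Then $\|x-x'\|^2\ge2\rho$ and $\langle x-x',x+x'\rangle=o(1)$. Under $Q_{x,x'}$, the mean of $A^{\mathsf T}y/N'$ is therefore $a(v+v')/2+o(1)$. Bernstein's inequality gives $Q_{x,x'}(\Omega^c)\le2Me^{-cm}$. By (5) and (6), the integral of $\min(F,F')$ over $\Omega^c$ is negligible.

*Step 3: the overlap.* Take all signs positive and condition on $A_I$. Put

$$u=\sqrt m\big(A_I^+(y-aA_i)-a\big),\qquad u'=\sqrt m\big(A_I^+(y-aA_j)-a\big).$$

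The components of $(A_i,A_j,y)$ in the range of $A_I$ are equivalent to $u$, $u'$ and $A_I^+(A_i+A_j)$. The last vector is independent of the first two, with the same law under both hypotheses.

Under $F$ and $F'$, the pair $(u,u')$ has densities $\tilde f(u)\tilde\phi(u-u')$ and $\tilde f(u')\tilde\phi(u-u')$. Here $\tilde f$ and $\tilde\phi$ are $f_\mu$ and $\phi_{2\rho}$ with the identity covariance replaced by $m(A_I^{\mathsf T}A_I)^{-1}$. This $L\times L$ matrix tends to the identity in probability.

The orthogonal components form an independent copy of the experiment in (9). Hence

$$\frac1{U(\rho)}\int\min(F,F')=E\iiint\min\big\{\tilde f(u)e^z,\tilde f(u')e^{-z}\big\}\,\tilde\phi(u-u')\,e^{-2z^2/D^2}\,dz\,du\,du'.$$

In this expectation the law of $D$ is reweighted by the first factor of (9), so that $D^2\sim2\rho\chi_m^2/(1+\rho/2)$. In particular, $D\to\infty$ in probability.

Since $\int\min(re^z,se^{-z})\,dz=2\sqrt{rs}$, Fatou's lemma shows that the lower limit is at least $2\mathcal B(\mu)$. By (18),

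$$P^*\ge2(M-k)U(\rho)\big(\mathcal B(\mu)-o(1)\big).$$

Taking the supremum over $\mu$ and $L$, and using (10), proves (11). ∎

### 5.2. Proof of theorem 2

Put $\mathcal D=N!/m!$ and $G=2^m(2\pi)^{-k/2}\mathcal D^{1/2}$. By Stirling's formula, (12) is equivalent to

$$P_\theta^*=G\,a^{-m}k^{-N/2}e^{kV_\theta+o(k)}.\tag{19}$$

For a given $\Delta$, the class $\Theta$ is partitioned into *cubes* of dimension $k$ and side $a\Delta$. Each is $a$ times a product of $M$ cells.

*Lemma 4.* $V_\theta$ is finite and continuous on $(0,1/2)$.

*Proof.* The normal law maximizes entropy for a given second moment, so

$$\alpha h(X'|X)\le\alpha\log2+\tfrac12\log\big(2\pi e\,\alpha E(X-X')^2\big).\tag{20}$$

Also $\alpha E(X-X')^2\ge4\theta$. Since $\beta>1$, the supremum is bounded above.

For each $\Delta$, consider the exchangeable step law under which $X,X'$ are never both non-zero, and each is uniform on $[1,1+\Delta\lceil1/\Delta\rceil)$ with probability $1/\alpha$. It lies in every $\mathcal P_\theta$, and its entropy and second moment are bounded uniformly in $\Delta$. Thus $V_\theta$ is finite. By (20), nearly optimal laws have bounded $h(X'|X)$ and bounded $E(X-X')^2$.

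Let $\theta_1<\theta_2$. Mix a nearly optimal law for $\theta_1$ with the law just described, giving the latter weight $2(\theta_2-\theta_1)/(1-2\theta_1)$. The mixture lies in $\mathcal P_{\theta_2}$. By concavity of conditional entropy, $0\le V_{\theta_1}-V_{\theta_2}\le K(\theta_2-\theta_1)$ locally. ∎

Put $r=\sqrt k\log k$. Call a vector $x'$ *feasible* if it has at most $k$ non-zero entries and $\|y-Ax'\|\le r$. Let $\mathcal L$ be the list of supports of feasible vectors in $\Theta$.

*Lemma 5.* Fix $0<\varepsilon<\beta-1$. For every $x\in\Theta$, the following statements hold outside an event of probability at most $k^{-m/2-ck}$.

1. $\|n\|\le r/2$.
2. If a feasible $x'\in\Theta$ has support $T$ with $d(S,T)\ge\varepsilon k$, then every feasible vector lies within $k^{1/10}$ of $x$ or of $x'$. In particular, every member of $\mathcal L$ lies within distance $k^{1/5}/\rho$ of $S$ or of $T$.

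*Proof.* The bounds $\|n\|\le r/2$ and $\|A\|\le r$ fail with probability at most $e^{-ck\log^2k}$, so assume them. Write $\lesssim$ for an inequality up to a factor $e^{O(k\log\log k)}$. Such factors absorb all unions over supports.

If a unit vector $e$ satisfies $\|Ae\|\le Kr\delta$, every unit vector within $\delta$ of it satisfies a bound of the same form. For a fixed unit vector, such a bound has probability $\lesssim\delta^N$.

Let $v=x'-x$ and $\hat v=v/\|v\|$. Then $\|Av\|\le2r$ and $\|v\|\ge a\sqrt{\varepsilon k}$. Also, $\hat v$ lies in $\mathbb R^T+\mathbb Rx$, which has dimension $k+1$. Put $\gamma=(\beta-1)/(40\beta)$. A net of mesh $k^{-(1+\gamma)/2}$ shows that the case $\|v\|\ge k^{(1+\gamma)/2}$ has probability $\lesssim k^{-(1+\gamma)m/2}$. We exclude it.

Suppose $x''$ is feasible, is supported in a $k$-set $T'$, and is farther than $k^{1/10}$ from both $x$ and $x'$. Define

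$$(v',\mathcal U)=\begin{cases}(x''-x',\ \mathbb R^{T\cup T'})&\text{if }d(T,T')\le\varepsilon k/2,\\(x''-x,\ \mathbb R^{T'}+\mathbb Rx)&\text{otherwise.}\end{cases}$$

In both cases $v'\in\mathcal U$, $\dim\mathcal U\le k+m/2$, and $\|Av'\|\le2rk^{-1/10}\|v'\|$.

Suppose first that $\operatorname{dist}(\hat v,\mathcal U)\ge k^{-\gamma}$. Take a $k^{-1/2}$-net of such $\hat v$ and a $k^{-1/10}$-net of the unit sphere of $\mathcal U$. For net points $e,e'$, the entries of $Ae'$ have conditional variance at least $k^{-2\gamma}$ given $Ae$. The total probability is

$$\lesssim k^{-m/2}\,k^{-m/20}\,k^{\gamma N}=k^{-m/2-m/40}.$$

Suppose next that $\operatorname{dist}(\hat v,\mathcal U)<k^{-\gamma}$. The first case in the definition of $\mathcal U$ is then impossible. In that case $v$ has at least $\varepsilon k/2$ entries of magnitude at least $a$ outside $T\cup T'$, so the distance is at least $ck^{-\gamma/2}$.

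In the second case, the restriction of $\hat v$ to $T\setminus T'$ lies within $k^{-\gamma}$ of the span of $x_{T\setminus T'}$. Such vectors have a $k^{-1/2}$-net of size $\lesssim k^{k/2-\gamma\varepsilon k/2}$. The total probability is $\lesssim k^{-m/2-\gamma\varepsilon k/2}$. ∎

*Lemma 6.* Fix $\theta'\in(0,1/2)$, let $\Delta=k^{-1/10}$, and let $z_J$ be the center of cube $J$. Put

$$\mathcal K_{JJ'}=(a\Delta)^k\|z_J-z_{J'}\|^{-N}$$

if the two supports are at distance at least $2\theta'k$, and $\mathcal K_{JJ'}=0$ otherwise. There is a positive square-summable vector $\varphi$ with

$$\mathcal K\varphi\le a^{-m}k^{-N/2}e^{kV_{\theta'}+o(k)}\varphi.$$

*Proof.* Put $D_j=\theta'e^{j/k}$ for $j\ge0$. Split the pairs with $\mathcal K_{JJ'}>0$ into shells according to

$$D_j\le\|z_J-z_{J'}\|^2/(a^2k)<D_{j+1}.$$

Let $\psi\ge0$ be a finitely supported unit vector, and let $Z$ be the sum of $\psi_J\psi_{J'}$ over one shell. If $Z>0$, draw $(J,J')$ from that shell with probabilities $\psi_J\psi_{J'}/Z$. This pair is exchangeable, and Gibbs' inequality gives

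$$H(J,J')=\log Z-E\log\psi_J^2\ge\log Z+H(J).$$

Draw independent uniform points in the two cubes, divide them by $a$, and read both at one uniformly random coordinate. The resulting pair $(X,X')$ has a law in $\mathcal P_{\theta'}$, and $\alpha E(X-X')^2=(1+o(1))D_j$ uniformly. Subadditivity and concavity of conditional entropy give

$$\log(Z\Delta^k)\le H(J'|J)+k\log\Delta\le Mh(X'|X).$$

Hence the restriction of $\mathcal K$ to this shell has operator norm at most $a^{-m}k^{-N/2}e^{kV_{\theta'}+o(k)}$. By (20), its norm is also at most $a^{-m}k^{-N/2}K^kD_j^{-m/2}$, which decreases geometrically in $j$. Only $O(k)$ shells matter, so the first bound also holds for $\|\mathcal K\|$.

Take any positive square-summable $\varphi_0$ and put $\varphi=\sum_{i\ge0}(\mathcal K/(2\|\mathcal K\|))^i\varphi_0$. Then $\mathcal K\varphi\le2\|\mathcal K\|\varphi$. ∎

**Achievability.** Fix $\theta'<\theta$ and use the cubes and weights of Lemma 6. For a cube $J$ with support $T$, let $J^+$ be its $k^{1/10}$-neighborhood in $\mathbb R^T$. Integrating $\exp(-\sqrt k\operatorname{dist}(\cdot,J)^2)$ shows that

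$$\operatorname{vol}J^+\le e^{k^{7/10}}\big(a\Delta+\sqrt\pi k^{-1/4}\big)^k=(a\Delta)^ke^{o(k)}.$$

Define

$$W_T=\sum_{J\text{ with support }T}\varphi_J\int_{J^+}e^{-\|y-Ax'\|^2/4}\,dx'.$$

Let $T_1$ maximize $W_T$ over $\mathcal L$. Let $T_2$ be the member of $\mathcal L$ farthest from $T_1$ among those at distance less than $2\theta'k$. The decoder returns a $k$-set within $\lceil d(T_1,T_2)/2\rceil$ of both, or an arbitrary set if $\mathcal L$ is empty.

Assume the conclusions of Lemma 5 with $\varepsilon<\theta'/2$. Then $S\in\mathcal L$. We claim that the decoder succeeds if $d(T_1,S)<2\theta'k$.

If all of $\mathcal L$ lies within $\varepsilon k$ of $S$, the output lies within $2\varepsilon k+1$ of $S$. Otherwise $\mathcal L$ consists of two separated clusters of radius $o(k)$. Either $T_1$ is in the cluster of $S$, or $T_2$ is, because $S$ was eligible to be $T_2$. The output is then within $\theta'k+o(k)$ of $S$. This proves the claim.

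Now suppose $d(T_1,S)\ge2\theta'k$, and let $J$ be the cube containing $x$. Every $x''\in\mathbb R^S$ with $\|A_S(x''-\hat x_S)\|\le r/2$ is feasible. It is far from every vector of $\Theta$ with support $T_1$, so Lemma 5 places it in $J^+$. Thus

$$W_S\ge\tfrac12\varphi_J(4\pi)^{k/2}\det(A_S^{\mathsf T}A_S)^{-1/2}e^{-R_S/4}.\tag{21}$$

The determinant is a product of independent variables $\chi^2_{m+1},\dots,\chi^2_N$. Its $j$-th moment is at most $\mathcal D^je^{j^2k/m}$. Taking $j=\lfloor\sqrt k\rfloor$ shows that it exceeds $\mathcal De^{k^{3/4}}$ with probability at most $e^{-ck^{5/4}}$. We discard this event.

For fixed $x'$, put $v=x-x'$ and $s=\|v_{S^c}\|$. Given $A_S$, we have $y-Ax'=A_Sv_S+n+s\zeta$ with an independent standard normal $\zeta$. Integrating separately in the range of $A_S$ and in its complement gives

$$\begin{aligned}(4\pi)^{-k/2}Ee^{R_S/4-\|y-Ax'\|^2/4}&=\frac{(1+s^2/4)^{-m/2}}{(2\pi(3+s^2))^{k/2}}\,E\exp\Big(-\frac{\|A_Sv_S\|^2}{2(3+s^2)}\Big)\\&=\frac{2^m}{(2\pi)^{k/2}}\Big(\frac{3+s^2}{4+s^2}\Big)^{m/2}(3+\|v\|^2)^{-N/2}.\end{aligned}\tag{22}$$

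On the event under consideration, the sum of $W_T$ over $d(T,S)\ge2\theta'k$ is at least the right side of (21). For $x'\in J'^+$ in this sum, $\|v\|=(1+o(1))\|z_J-z_{J'}\|$ uniformly. Markov's inequality and (22) therefore give

$$P_x\big(d(\hat S,S)\ge\theta k\big)\le e^{o(k)}G\,\frac{(\mathcal K\varphi)_J}{\varphi_J}+k^{-m/2-ck}.$$

Apply Lemma 6, and let $\theta'\uparrow\theta$ using Lemma 4. This proves the upper bound in (19).

**Converse.** Fix a law in $\mathcal P_{\theta'}$ with $\theta<\theta'<1/2$, and use its value of $\Delta$. Approximate its cell probabilities by a symmetric joint type of length $M$ with exactly $k$ non-zero symbols in each marginal. To do so, round the counts down, and correct one non-zero diagonal count and the count at $(0,0)$. The latter stays non-negative because $M\ge2k$.

Let the prior be uniform on the union of the cubes having the marginal type, and let $\pi_0$ be its density. Call two cubes *partners* if they have the joint type. By the method of types, each cube has $\Delta^{-k}e^{Mh(X'|X)+o(k)}$ partners. The supports of partners are at distance at least $2\theta k$.

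Call a support $T$ *good* for the data if the following conditions hold:

- $|R_T-2m|\le k^{2/3}$ and $|\log\det(A_T^{\mathsf T}A_T)-\log\mathcal D|\le k^{2/3}$.
- $\hat x_T\in\Theta$, and $N(\hat x_T,(A_T^{\mathsf T}A_T)^{-1})$ gives mass at least $1/2$ to the support of the prior.

Let $F_T$ be the joint density of the support $T$ and the data. For good $T$, Gaussian integration gives $F_T\ge F_0$ and $\int_{\mathbb R^T}\sqrt{p_x}\,dx\le H_0$, with deterministic bounds

$$F_0=\pi_0\mathcal D^{-1/2}(2\pi)^{-m/2}e^{-m+o(k)},\qquad H_0=\mathcal D^{-1/2}(2\pi)^{-N/4}(4\pi)^{k/2}e^{-m/2+o(k)}.$$

Thus $F_0/H_0^2=\pi_0G\,2^{-N}e^{o(k)}$.

Shrink each cube $J$ about its center by the factor $1-k^{-1/4}$, obtaining $J^-$. Let $x\in J^-$ and $x'\in J'^-$ for partners with supports $S$ and $T$. We claim that both supports are good with $Q_{x,x'}$-probability tending to one, uniformly.

With $v$ and $s$ as in (22), we have $s^2\ge2\theta k\rho$ and $\|v\|_\infty\le K$. Under $Q_{x,x'}$, the rows of $A_S$ have inverse covariance $I+v_Sv_S^{\mathsf T}/(4+s^2)$, whose eigenvalues are bounded. Conditioning on $A_S$ gives

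$$y=A_S\Big(x_S-\frac{2v_S}{4+s^2}\Big)+N\Big(0,\Big(2-\frac4{4+s^2}\Big)I\Big).$$

The residual and determinant conditions follow from their chi-square representations. With probability tending to one, $\|(A_S^{\mathsf T}A_S)^{-1}\|=O(1/k)$ and $\|\hat x_S-x_S\|_\infty=O(\sqrt{\log k/k})$. The margin of order $k^{-1/4}$ then gives the second condition. The same argument applies to $T$, which proves the claim.

Let $Z(A,y)$ count the ordered pairs of good supports at distance at least $2\theta k$. By the claim and (6),

$$H_0^2\int Z\ge\frac12\sum_{\text{partners}}\int_{J^-}\int_{J'^-}\big(1+\|x-x'\|^2/4\big)^{-N/2}\,dx'\,dx.$$

The average of $\|x-x'\|^2$ in each integral is $(1+o(1))a^2k\alpha E(X-X')^2$. Jensen's inequality yields

$$F_0\int Z\ge G\,a^{-m}k^{-N/2}\exp\Big(k\Big[\alpha h(X'|X)-\frac\beta2\log\big(\alpha E(X-X')^2\big)\Big]+o(k)\Big).\tag{23}$$

Wherever $Z\ge1$, every decision is an error for at least one good support. The density of the Bayes error there is at least $F_0$.

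When $Z\ge1$, some member of $\mathcal L$ is also at distance at least $\theta k$ from the true support. Outside the exceptional event of Lemma 5, applied with $\varepsilon\le\theta$, this forces $Z\le|\mathcal L|^2\le e^{\sqrt k}$. On the set $Z>e^{\sqrt k}$, use $F_0\le\sum_TF_T$ and $Z\le4^M$. We obtain

$$F_0\int Z\le e^{\sqrt k}P_\theta^*+4^Mk^{-m/2-ck}.$$

The last term is of smaller order than (23). Optimize the step law and let $\theta'\downarrow\theta$. This proves (19). ∎

### 5.3. Proof of theorem 3

We use Chernoff's theorem [13]. For any test between densities $f$ and $g$ based on $m$ independent samples, the larger error probability is at least

$$\Big(\min_{0\le s\le1}\int f^sg^{1-s}\Big)^me^{-o(m)}.$$

Take a signal with $x_i=a$, and let $T$ exchange $i$ for an index $j\notin S$.

We have $R_S\sim\chi_m^2$ and $R_T\sim(1+\rho)\chi_m^2$. The typicality interval therefore defines a test between $N(0,1)$ and $N(0,1+\rho)$. Each error probability of this test is at most the failure probability of the JT decoder. Evaluating the integral gives $E_{JT}$.

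For $s\le1/2$, the bracket in (13) is less than $\log(1+\rho/2)$. For $s\ge1/2$, it is at most $\log\sqrt{1+\rho}$. Hence $E_{JT}<E^*$.

For the LS decoder, the comparison of $R_S$ with $R_T$ is unchanged when $\tilde y$, $b_i$ and $b_j$ are rescaled separately. For any $\kappa>0$, we may therefore give the rows of $(\tilde y,b_i,b_j)$ the law of

$$\big(\zeta_0,\ \kappa(a\zeta_0+\zeta_1),\ \zeta_2\big),$$

with independent standard normal $\zeta_0,\zeta_1,\zeta_2$. The comparison tests this law against the one with the last two coordinates exchanged. Both error probabilities equal $P(R_T<R_S)$. By symmetry, the minimum in Chernoff's theorem is at $s=1/2$, and

$$\Big(\int\sqrt{fg}\Big)^2=\frac{4\kappa^2}{(1+\kappa^2)(1+\kappa^2+\kappa^2\rho)}.$$

Choosing $\kappa^2=(1+\rho)^{-1/2}$ gives $E_{LS}$. Finally, $e^{E_{LS}}$ and $e^{E^*}$ are the arithmetic and quadratic means of $1$ and $\sqrt{1+\rho}$, so $E_{LS}<E^*$. ∎

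## 6. Numerical results

Table 1 evaluates the closed forms in Theorem 3. No simulation is involved.

**Table 1. The optimal exponent and the upper bounds on the LS and JT exponents, in nats per measurement beyond $k$.**

| $\rho$ | $E^*$ | $E_{LS}$ | $E_{JT}$ |
|---|---|---|---|
| 0.1 | 0.0244 | 0.0241 | 0.0006 |
| 1 | 0.2027 | 0.1882 | 0.0298 |
| 10 | 0.8959 | 0.7693 | 0.3339 |
| 100 | 1.9659 | 1.7093 | 1.0610 |

At $\rho=1$ and small error levels, the JT decoder needs more than six times as many measurements beyond $k$ as the optimal decoder. As $\rho\to0$, we have $E^*\sim\rho/4$ and $E_{JT}\sim\rho^2/16$, so this ratio is unbounded. No refinement of the tail bounds for the JT decoder can therefore reach the optimal error probability. For large $\rho$, the LS decoder loses at least a factor of about two in signal power.

## 7. Conclusion

We determined the minimax error probability of exact support recovery from Gaussian measurements up to a factor $1+o(1)$, at every fixed signal-to-noise ratio per entry. For partial recovery in the linear regime, we determined its logarithm up to $o(k)$. Both optimal decoders use the estimated values of the non-zero entries as well as the residuals.

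The decoders are exhaustive searches, so the results are information-theoretic limits. The constants $V_\theta$ and, for $\rho<\rho_0$, $C(\rho)$ are characterized variationally and are not given in closed form. Distortion levels $\theta\ge1/2$ and non-Gaussian sensing matrices are not covered.
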